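\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Jlin}{J_{\mathrm{lin}}}
\newcommand{\Jall}{J_{\mathrm{all}}}
\newcommand{\Jlqg}{J_{\mathrm{LQG}}}
\newcommand{\bg}{\bar\gamma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Cost of Local Measurements in Linear Quadratic Gaussian Control of the Discrete Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output feedback for the wave equation on a circle of fixed length, discretized at $n$ sites, is studied with Sobolev-type state cost and sensor noise. For matched parameters the linear quadratic Gaussian (LQG) gains are known to be diagonal, but the Kalman filter still relays estimates around the circle. We ask what is lost when each actuator may use only the measurements within $w$ sites. As $n\to\infty$ the LQG cost per site stays bounded. The best cost over linear time-invariant controllers of any order grows like $\sqrt n$ for $w=0$, and like $(n/w)^{1/4}$ for $1\le w\le n^{1-\epsilon}$. The leading constant is obtained in closed form for $w=0$, and for $w\to\infty$ in this range. Every causal strategy, including nonlinear ones that signal through the plant, costs at least a constant times $(n/(w+\log n))^{1/4}$. Staying within a constant factor of the LQG cost therefore requires a measurement radius proportional to $n$, even when the LQG gains are completely decentralized.
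\end{abstract}

\section{Introduction}
A distributed controller can be local in two senses. Its subcontrollers may exchange signals only with their neighbors, or each control input may depend only on nearby measurements. The first property concerns a realization, the second concerns the transfer matrix, and they are not equivalent \cite{JB}. There are reasons to expect the second to be inexpensive. Optimal gains for many spatially invariant plants decay exponentially in space \cite{BPD}, and under uniform stability or stabilizability assumptions, localized state feedback is nearly optimal \cite{ZLL,ZM}.

The discrete wave equation looks like the most favorable case. Following work on the real line \cite{Arb}, McCurdy and Jensen \cite{MJ} showed that with Sobolev-type weights and matched parameters, the regulator and Kalman filter gains are both diagonal. Conditions for diagonal regulator gains in other plants appear in \cite{MCJ}. As noted in \cite{MJ}, one form of communication remains: the filter contains a copy of the plant, so adjacent sites exchange estimates. We ask how much this exchange is worth. How well can the wave be controlled if each site has only its own sensor, or the sensors within $w$ sites, and nothing is relayed?

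This problem is not convex, and linear strategies need not be optimal, since an actuator can signal through the plant \cite{Wit}. The closest scaling laws we know concern consensus and vehicle formations with relative measurements, for controllers that are static or of first order at each site \cite{BJMP,TMSB}. Information-theoretic bounds that cover nonlinear strategies are available for scalar plants with two controllers \cite{PS}. Here the sensors measure absolute position, the controller order is unrestricted, and the number of controllers grows.

Our main result answers the question as the mesh on a fixed circle is refined. With $n$ sites and no communication, the best linear time-invariant (LTI) controller loses a factor of order $\sqrt n$. With radius $1\le w\le n^{1-\epsilon}$ it loses a factor of order $(n/w)^{1/4}$. We find the leading constants when $w=0$ and when $w\to\infty$ in this range. We also show that nonlinear and time-varying strategies gain at most a constant factor for $\log n\le w\le n^{1-\epsilon}$, and at most a factor of order $(\log n)^{1/4}$ for $1\le w\le\log n$.

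Section~\ref{sec:not} collects notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:lin} bounds the cost of LTI controllers from both sides, and Section~\ref{sec:all} treats general strategies. The bounds are combined and interpreted in Section~\ref{sec:main}. The lemmas are proved in the Appendix.

\section{Notation and Mathematical Preliminaries}\label{sec:not}
Sites and spatial frequencies are integers modulo $n\ge3$. Let $(\mathbb D^2x)_j=x_{j+1}-2x_j+x_{j-1}$ and $\Lambda=-(n/\ell)^2\mathbb D^2$, where $\ell>0$ is the length of the circle. With $\theta_k=2\pi k/n$, the vectors $\phi_k=n^{-1/2}(e^{i\theta_kj})_j$ are orthonormal eigenvectors of $\Lambda$. The eigenvalues are $\lambda_k=\omega_k^2$, where $\omega_k=(2n/\ell)|\sin(\theta_k/2)|$.

The letters $c,C$ denote positive constants that do not depend on $n$, $w$ or the strategy being bounded. We write $x\asymp y$ if $cy\le x\le Cy$, and $x\sim y$ if $x/y\to1$. The formula for a difference of sines gives
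\begin{equation}\label{eq:gap}
|\omega_k-\omega_l|\asymp|k-l|\,\frac{n-k-l}{n},\qquad 0\le k,l\le n/2 .
\end{equation}
The Hardy space of the right half-plane is $\cH_2$, with $\|g\|^2=\frac1{2\pi}\int_\R|g(i\xi)|^2d\xi$. Mutual information is denoted by $\cI$. Equations with white noise are understood in integrated form. We use three known facts.
\begin{itemize}
\item[(F1)] Let $W$ be a Brownian motion with intensity $\Sigma\succ0$ in some filtration, and let $e$ be adapted. On $[0,T]$, the law of $W+\int_0^\cdot e$ has relative entropy at most $\frac12\E\int_0^Te^\top\Sigma^{-1}e\,dt$ with respect to the law of $W$ \cite[Prop.~1]{Leh}.
\item[(F2)] Let $\E|Z|^2<\infty$, and let $Z_\varsigma$ be $\sqrt\varsigma Z$ plus an independent standard Gaussian vector. Then $\frac{d}{d\varsigma}\cI(Z;Z_\varsigma)=\frac12\E|Z-\E[Z\mid Z_\varsigma]|^2$ \cite{GSV}.
\item[(F3)] If the real numbers $\nu_l$ are at least $\delta$ apart, then $\int_0^t|\sum_l\alpha_le^{i\nu_ls}|^2ds\le(t+2\pi/\delta)\sum_l|\alpha_l|^2$ \cite{MV}.
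\end{itemize}

\section{LQG Control with a Finite Measurement Radius}\label{sec:prob}
We use the model of \cite[Sec.~V]{MJ}, in units where the Sobolev length and the wave speed are one:
\begin{equation}\label{eq:plant}
\ddot p=-\Lambda p+u+d,\qquad y=p+m .
\end{equation}
The initial state is zero. The signals $d,m\in\R^n$ are independent Gaussian white noises with intensities $I$ and $M=\sigma^2(I+\Lambda)^{-1}$. The cost per site is
\begin{equation}\label{eq:cost}
J=\limsup_{t\to\infty}\frac1{nt}\,\E\int_0^t\Big(a\,p^\top(I+\Lambda)p+b|\dot p|^2+|u|^2\Big)ds .
\end{equation}
The parameters $a,b,\sigma,\ell>0$ stay fixed as $n$ grows, and we put $q=a+b$. In the notation of \cite{MJ}, $a=(\Pi_1\Pi_3)^2$, $b=\Pi_1\Pi_2\Pi_3^2$ and $\sigma=1/(\Pi_1\Pi_4)$.

On a mode with eigenvalue $\lambda$, the optimal regulator and filter gains are \cite[Lemmas~3,~4]{MJ}
\[
k_1=\sqrt{\lambda^2+a(1+\lambda)}-\lambda,\quad k_2=\sqrt{2k_1+b},\quad
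l_2=\sqrt{\lambda^2+(1+\lambda)/\sigma^2}-\lambda,\quad l_1=\sqrt{2l_2}.
\]
They are independent of $\lambda$, or \emph{completely decentralized}, when $a=4$ and $\sigma=1/2$. By the standard trace formula, the mode costs
\[
k_2+\frac{\sigma^2}{1+\lambda}\big(k_1^2l_1+2k_1k_2l_2+k_2^2l_1(\lambda+l_2)\big).
\]
This is bounded in $\lambda$ and converges as $\lambda\to\infty$. Averaging over the modes, the unconstrained optimum satisfies
\begin{equation}\label{eq:lqg}
\Jlqg\ge\sqrt b,\qquad \lim_{n\to\infty}\Jlqg=\sqrt q+q\sigma .
\end{equation}

For an integer \emph{radius} $w=w(n)$ with $0\le w<n/2$, call the sites within distance $w$ of $j$ the \emph{window} of $j$. We compare $\Jlqg$ with two constrained costs.
\begin{itemize}
\item $\Jlin$ is the infimum of $J$ over internally stabilizing controllers $u=-K(s)y$, where $K$ is real, rational and strictly proper, and row $j$ is supported in the window of $j$. The entries may have any order, may be unstable, and may vary from site to site.
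\item $\Jall$ is the infimum of $J$ over all strategies in which $u_j(t)$ is a measurable function of $t$, a common independent random seed, and the past measurements in the window of $j$. We require only that the resulting $u$ be progressively measurable with respect to the noises and the seed, with $\E\int_0^t|u|^2ds<\infty$ for all $t$.
\end{itemize}
Thus $\Jlqg\le\Jall\le\Jlin$, and $w=0$ means no communication.

\section{Linear Time-Invariant Controllers}\label{sec:lin}
To damp the modes $\pm k$, each actuator must estimate them from its window, and in doing so it passes sensor noise to the control input. We measure this noise, for $1\le k\le n/2$, by
\begin{equation}\label{eq:mu}
\mu_k=\begin{cases}\tr M,&w=0,\\[2pt] \dfrac{\sigma^2n}{2\lambda_kS_k},&w\ge1,\end{cases}
\qquad
S_k=\sum_{j=1}^w\sin^2\big((j-\tfrac12)\theta_k\big)=\frac w2-\frac{\sin2w\theta_k}{4\sin\theta_k},
\end{equation}
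with the last expression extended continuously to $\theta_k=\pi$. We have\footnote{For $\theta_k\le\pi/2$, use $|\sin2w\theta_k|\le w\sin2\theta_k$. For $\theta_k>\pi/2$, either $\sin2w\theta_k\le0$, or $\pi-\theta_k\ge\pi/(2w)$ and so $\sin\theta_k\ge1/w$.}
\begin{equation}\label{eq:S}
\tfrac w4\sin^2(\theta_k/2)\le S_k\le w .
\end{equation}
Define
\begin{equation}\label{eq:gamma}
\gamma_k=\Big(\frac{q}{8\mu_k\lambda_k}\Big)^{1/4},\qquad \Gamma=\frac qn\sum_{1\le k\le n/2}\frac1{\gamma_k}.
\end{equation}
Informally, damping the modes $\pm k$ at rate $\gamma$ has a state cost of order $q/\gamma$ and a noise cost of order $\mu_k\lambda_k\gamma^3$, and $\gamma_k$ balances the two. Lemmas~\ref{lem:scalar}--\ref{lem:lower} make this precise.

\subsection{A single resonance}
In the variable $z=(s-i\omega_k)/\gamma_k$, a resonance becomes an integrator with feedback $\kappa(z)$. The limiting design problem is to minimize
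\begin{equation}\label{eq:scalar}
\Big\|\frac1{z+\kappa}\Big\|^2+\|\kappa\|^2 .
\end{equation}
The second term is the norm of the controller itself, so \eqref{eq:scalar} is not convex in the closed loop $g=1/(z+\kappa)$. We relax its integrand to
\begin{equation}\label{eq:Phi}
\Phi(\xi,g)=\inf_{t>0,\ t\ge|g|^2}\Big(t+\frac{|1-i\xi g|^2}{t}\Big),
\end{equation}
which is continuous, and convex in $g$. The choice $t=|g|^2$ recovers \eqref{eq:scalar}. Larger $t$ will account for controllers that vary in space and scatter energy into other modes.

Let $\mathsf K,\mathsf E$ be the complete elliptic integrals at the unique parameter $\mathsf m$ (the squared modulus) for which $\mathsf K=2\mathsf E$. This is the parameter of Euler's figure-eight elastica: $\mathsf m=0.826114\ldots$ and $\mathsf K=2.321049\ldots$. Set
\begin{equation}\label{eq:C0}
C_0=\frac{4\mathsf K}{9\pi\,(\mathsf m(1-\mathsf m))^{3/4}}=1.4072\ldots
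\end{equation}

\begin{lemma}\label{lem:scalar}
(i) Every $g\in\cH_2$ satisfies $\frac1{2\pi}\int_\R\Phi(\xi,g(i\xi))\,d\xi\ge C_0$.

(ii) For each integer $\nu\ge1$, $C_0$ is the infimum of \eqref{eq:scalar} over stable real rational $\kappa$ of relative degree at least $\nu$ such that $z+\kappa$ has no zero in $\re z\ge0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:scalar}.\end{proof}

The relaxation therefore loses nothing. For comparison, the first-order filter $\kappa=1/(z+\sqrt2)$ gives the value $\sqrt2$, about half a percent above $C_0$.

\subsection{A bank of resonant filters}
We place a scaled copy of $\kappa$ at each natural frequency. For $w\ge1$, each copy is fed by a combination of differences of the measurements in the window, chosen in the spirit of minimum-variance beamforming \cite{Cap}.

\begin{lemma}\label{lem:upper}
Fix $\epsilon\in(0,1)$. If $0\le w\le n^{1-\epsilon}$, then $\Jlin\le(C_0+o(1))\Gamma$. This bound is achieved by controllers that are stable and identical at all sites.
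\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Inability to do better}
Since the problem is not convex, we cannot restrict attention to spatially invariant controllers by averaging. The next bound makes no such restriction.

\begin{lemma}\label{lem:lower}
If $w=o(n)$, then $\Jlin\ge c\,\Gamma$ for large $n$. If in addition $w=0$ or $w\to\infty$, then $\Jlin\ge(C_0-o(1))\Gamma$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Nonlinear and Time-Varying Strategies}\label{sec:all}
A site could encode its measurements in a wave for distant sites to read, so the plant itself might replace the missing links. To bound the benefit, we give all sites a noisy public observation of the whole string. It is accurate enough to capture most of what can be signaled cheaply, yet it reveals only a small fraction of the recent disturbance. Given this observation, a typical window has too little private information to cancel the rest.

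\begin{lemma}\label{lem:all}
There is $c>0$, depending only on $a,b,\sigma,\ell$, such that for all $n\ge3$ and $0\le w<n/2$,
\[
\Jall\ge c\Big(\frac{n}{w+\log n}\Big)^{1/4}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:all}.\end{proof}

\section{Measurement Radius and Performance Analysis}\label{sec:main}
\begin{theorem}\label{thm}
Fix $a,b,\sigma,\ell>0$ and $\epsilon\in(0,1)$, and let $n\to\infty$ in \eqref{eq:plant}--\eqref{eq:cost}.
\begin{itemize}
\item[(i)] If $w=0$, then
\[
\Jlin\sim C_1\,q^{3/4}\sigma^{1/2}\Big(\frac{\coth(\ell/2)}{\ell}\Big)^{1/4}\sqrt n,\qquad
C_1=\frac{2C_0}\pi\int_0^{\pi/2}\!\sqrt{\sin x}\,dx=1.073\ldots
\]
\item[(ii)] If $1\le w\le n^{1-\epsilon}$, then $\Jlin\asymp(n/w)^{1/4}$. If also $w\to\infty$, then
\[
\Jlin\sim C_0\,q^{3/4}\sigma^{1/2}\Big(\frac n{2w}\Big)^{1/4}.
\]
\item[(iii)] If $1\le w\le n^{1-\epsilon}$, then $c\,(n/(w+\log n))^{1/4}\le\Jall\le C(n/w)^{1/4}$. In particular, $\Jall\asymp\Jlin$ if also $w\ge\log n$.
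\item[(iv)] For any radii $w(n)$, if $\Jall/\Jlqg$ is bounded, then $\liminf w/n>0$.
\end{itemize}
\end{theorem}
\begin{proof}
For $w=0$ we have $\Gamma=q^{3/4}(8\tr M)^{1/4}n^{-1}\sum_{1\le k\le n/2}\sqrt{\omega_k}$. Dominated convergence and a Riemann sum give
\[
\tr M\to\sum_{k\in\mathbb Z}\frac{\sigma^2}{1+(2\pi k/\ell)^2}=\frac{\sigma^2\ell}2\coth\frac\ell2,\qquad
\frac1n\sum_{1\le k\le n/2}\sqrt{\omega_k}\sim\frac1\pi\sqrt{\frac{2n}\ell}\int_0^{\pi/2}\!\sqrt{\sin x}\,dx .
\]
For $w\ge1$ we have $\gamma_k^{-1}=(4\sigma^2n/(qS_k))^{1/4}$. By \eqref{eq:S}, $1\le(w/S_k)^{1/4}\le C\theta_k^{-1/2}$, so $\Gamma\asymp(n/w)^{1/4}$. If $w\to\infty$, then $S_k/w\to1/2$ uniformly for $\theta_k$ in compact subsets of $(0,\pi)$. Hence $\Gamma\sim q^{3/4}\sigma^{1/2}(n/(2w))^{1/4}$.

Parts (i) and (ii) now follow from Lemmas~\ref{lem:upper} and~\ref{lem:lower}. Part (iii) follows from (ii) and Lemma~\ref{lem:all}, and part (iv) from \eqref{eq:lqg} and Lemma~\ref{lem:all}.
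\end{proof}

At the matched parameters $a=4$, $\sigma=1/2$, the theorem compares three uses of the same nearest-neighbor links by LTI controllers. If the links are idle, the best cost per site is of order $n^{1/2}$. If each site sends only its own measurement, it is of order $n^{1/4}$. If each site sends its position estimate, the cost is bounded, because the LQG controller itself can be implemented. Thus the optimal controller has a nearest-neighbor realization, while every transfer matrix of bandwidth $o(n)$ is worse by an unbounded factor.

The loss comes from the spatial correlation of the sensor noise, which is also what makes a diagonal filter gain possible in \cite{MJ}. A short wave of unit energy has a very small displacement. The full array resolves it because the noise in that mode is equally small. A single sensor sees the wave together with the much larger noise of the long modes. Differences of adjacent measurements remove most of this noise, but a window then collects only a fraction of order $w/n$ of the available signal-to-noise ratio.

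\section{Conclusion}
Diagonal LQG gains for the discrete wave equation do not make local measurements sufficient. Under mesh refinement, we found the growth rate of the best LTI cost for all radii up to $n^{1-\epsilon}$. For radii between $\log n$ and $n^{1-\epsilon}$, no causal strategy improves on this rate.

Some questions remain. We have not found the leading LTI constant for fixed $w\ge1$, and we do not know whether the logarithm in Lemma~\ref{lem:all} is needed. For $w=0$, our bounds place $\Jall$ only between the orders $(n/\log n)^{1/4}$ and $n^{1/2}$, so signaling may change the exponent in that case.

\section{Appendix}
Notation introduced in a proof is local to that proof.

\subsection{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}
\begin{proof}
\emph{Step 1: the candidate.}
Let $\rho=(\mathsf m(1-\mathsf m))^{-1/2}$ and $\beta=(2\mathsf m-1)\rho=1.720\ldots$, so that $\rho^2=\beta^2+4$. The only numerical facts we need are $\sqrt2<\beta<7/4$ and $C_0<\sqrt2$. Put
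\[
R(\xi)=\sqrt{(\xi^2-\beta)^2+4},\qquad r(\xi)=\tfrac12(R+\xi^2-\beta),
\]
so that
\begin{equation}\label{eq:r}
r-1/r=\xi^2-\beta,\qquad r'/r=2\xi/R .
\end{equation}
The substitution $\xi=\sqrt\rho\tan(\vartheta/2)$ gives $R=(\xi^2+\rho)\sqrt{1-\mathsf m\sin^2\vartheta}$. Hence $I_0:=\frac1\pi\int_\R d\xi/R=2\mathsf K/(\pi\sqrt\rho)$, and $C_0=\frac29I_0\rho^2$. Integrating
\[
\frac d{d\xi}\frac{\xi R}{\xi^2+\rho}=\frac{\xi^2-\rho}R+\frac{2\rho R}{(\xi^2+\rho)^2}
\]
with the same substitution gives
\begin{equation}\label{eq:zero}
\int_0^\infty\Big(1-\frac{\xi^2}R\Big)d\xi=\sqrt\rho\,(2\mathsf E-\mathsf K)=0 .
\end{equation}
For $\re z>0$ define
\[
F(z)=\exp\Big(\frac1{2\pi}\int_\R\frac{z\log r(t)}{z^2+t^2}\,dt\Big),\qquad \kappa=F-z,\qquad g_*=1/F .
\]
Then $F$ is the outer function with $|F(i\xi)|^2=r(\xi)$, and it extends analytically across the axis. The function $\log(r(t)/(1+t^2))$ is bounded, and it and its derivative are square integrable. Therefore $|F|\asymp1+|z|$ in $\re z\ge0$, and $\psi(\xi):=\pi/2-\arg F(i\xi)$ tends to $0$ as $\xi\to\infty$. Also $\psi(0)=\pi/2$.

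\emph{Step 2: the phase.}
Integration by parts and \eqref{eq:r} give $F'/F=\frac1\pi\int_\R t^2R(t)^{-1}(z^2+t^2)^{-1}dt$. Taking real parts on the axis,
\[
-\psi'(\xi)=I_0+\frac{\xi V(\xi)}{R(\xi)},\qquad V(\xi)=\frac{R(\xi)}\pi\,\mathrm{p.v.}\!\int_\R\frac{dt}{(t-\xi)R(t)} .
\]
Direct differentiation shows that
\[
\partial_\xi\frac{R(\xi)}{(t-\xi)R(t)}+\partial_t\frac{R(t)}{(t-\xi)R(\xi)}=\frac{t^2-\xi^2}{R(t)R(\xi)} .
\]
Integrate over $|t|\le X$, with $\xi$ slightly off the real line. The boundary term is $(2X+o(1))/R(\xi)$, and by \eqref{eq:zero} it cancels the contribution of $t^2$ as $X\to\infty$. Averaging the limits from the two sides gives $V'=-I_0\xi^2/R$. Moreover $V(0)=0$.

The function $R/\xi-\int_0^\xi t^2R^{-1}dt$ has derivative $-\rho^2/(\xi^2R)$, and it vanishes at infinity by \eqref{eq:zero}. Thus
\[
-\psi'(\xi)=I_0\rho^2\,\frac\xi{R(\xi)}\int_\xi^\infty\frac{dt}{t^2R(t)}>0\qquad(\xi>0),
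\]
and $0\le\psi\le\pi/2$. Where $r\ge1/\beta$, \eqref{eq:r} gives $\xi^2\ge r$. Changing variable to $r$ and integrating twice, we obtain there
\begin{equation}\label{eq:psi}
\psi\le\tfrac19I_0\rho^2r^{-3/2}=\tfrac12C_0r^{-3/2}\le(2r^3)^{-1/2}.
\end{equation}

\emph{Step 3: $|\kappa F|<1$ on the axis.}
By symmetry take $\xi\ge0$. Then $|\kappa F|^2=r(r+\xi^2-2\xi\sqrt r\cos\psi)$. If $r<1/\beta$, then $\xi^2<r$, and this is at most $2r^2<1$.

Otherwise put $x=1/r\le\beta$. By \eqref{eq:r}, $1\le\xi/\sqrt r\le1+x(\beta-x)/2$. Using \eqref{eq:psi} and then $\beta<7/4$,
\begin{align*}
4|\kappa F|^2&\le4r(\xi-\sqrt r)^2+4\xi r^{3/2}\psi^2\le(\beta-x)^2+2x+x^2(\beta-x)\\
&\le\tfrac{49}{16}-\tfrac32x+\tfrac{11}4x^2-x^3\le\tfrac{29}8<4 .
\end{align*}
Here the cubic takes its maximum over $x\ge0$ at $x=3/2$. By the Phragm\'en--Lindel\"of principle, $\kappa F$ is bounded in the half-plane, so $|\kappa|\le C/(1+|z|)$.

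\emph{Step 4: optimality.}
Step 3 says that $|1-i\xi g_*|<|g_*|^2$. Hence $\Phi(\xi,g)=|g|^2+|1/g-i\xi|^2$ for $g$ near $g_*(i\xi)$. Convexity gives, for every $g$,
\begin{equation}\label{eq:tangent}
\Phi(\xi,g)\ge\Phi(\xi,g_*)+2\re\big[N(g-g_*)\big],\qquad N=\bar g_*-\bar\kappa F^2 .
\end{equation}
On the axis $\bar\kappa=\bar F+z$, so $N=F(1/r-r-zF)=F(\beta-z\kappa)$ by \eqref{eq:r}. This expression is analytic and $O(1+|z|)$ in the half-plane.

Let $g\in\cH_2$ have $\int\Phi(\xi,g)\,d\xi<\infty$. Since $\Phi(\xi,g)\ge2|1-i\xi g|$, and likewise for $g_*$, the product $N(g-g_*)$ is integrable. For $\delta>0$, both $N(1+\delta z)^{-2}$ and $g-g_*$ lie in $\cH_2$, so their product has integral zero. Letting $\delta\to0$ gives $\int N(g-g_*)\,d\xi=0$. By \eqref{eq:tangent}, $g_*$ minimizes $\frac1{2\pi}\int\Phi$ over $\cH_2$, with value $\|g_*\|^2+\|\kappa\|^2$.

\emph{Step 5: the value.}
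Comparison with $\gamma^{-1}g_*(z/\gamma)$ shows that $\gamma^{-1}\|g_*\|^2+\gamma^3\|\kappa\|^2$ is minimal at $\gamma=1$. Hence $\|g_*\|^2=3\|\kappa\|^2$. The identity $3R=(\xi R)'+2(\rho^2-\beta\xi^2)/R$ and \eqref{eq:zero} give
\[
\|g_*\|^2=\frac1{2\pi}\int_0^\infty(R-\xi^2+\beta)\,d\xi=\frac{I_0\rho^2}6 .
\]
The minimum is therefore $\frac29I_0\rho^2=C_0$. This proves (i) and the lower bound in (ii).

Finally, $\kappa_\delta=\kappa(1+\delta z)^{-\nu}$ tends to $\kappa$ uniformly and in $\cH_2$ as $\delta\to0$. The function $(1+z)^\nu\kappa_\delta$ is continuous on the closed half-plane including $\infty$, so it is a uniform limit of real polynomials in $(1-z)/(1+z)$. Thus $\kappa$ is a limit, uniformly and in $\cH_2$, of stable real rational functions of relative degree at least $\nu$. Since $|F|\asymp1+|z|$, these are eventually admissible, and their costs tend to $C_0$.
\end{proof}

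\subsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}
\begin{proof}
Fix $\nu\ge3+200/\epsilon$ and any $\kappa$ admissible in Lemma~\ref{lem:scalar}(ii). Put $F=z+\kappa$. Constants may depend on $\kappa$.

\emph{Step 1: the controller.}
For $0\le k\le n/2$, let $v_k(l)=1$ if $w=0$ or $k=0$, and otherwise let
\[
v_k(l)=\frac{\sin(\theta_l/2)}{S_k\sin(\theta_k/2)}\sum_{j=1}^w\sin\big((j-\tfrac12)\theta_k\big)\sin\big((j-\tfrac12)\theta_l\big).
\]
This is a cosine polynomial in $\theta_l$ of degree at most $w$, and $v_k(k)=1$. Write $M_l=\sigma^2/(1+\lambda_l)$. Orthogonality of the sines, the Cauchy--Schwarz inequality and \eqref{eq:S} give, for $k\ge1$,
\begin{equation}\label{eq:v}
\sum_{l=0}^{n-1}M_lv_k(l)^2\le\mu_k,\qquad |v_k(l)|\le C\,\frac nk\Big(1+\frac{\omega_l}{\omega_k}\Big)\le Cn^2 .
\end{equation}
Let $\delta=n^{-\epsilon/8}$ and $d_k=(n+1-2k)/n$. Set $\bg_0=\delta$ and $\bg_k=\min(\gamma_k,\delta d_kk/n)$ for $k\ge1$. Since $\gamma_k\ge cn^{-3/4}$,
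\begin{equation}\label{eq:width}
\bg_k\ge c\delta/n,\qquad \sum_{k\ge1}\bg_k^{-1}\le\sum_{k\ge1}\gamma_k^{-1}+C\delta^{-1}n\log n .
\end{equation}
With $z_\pm=(s\pm i\omega_k)/\bg_k$, define
\[
P_k=\bg_k^2F(z_+)F(z_-),\qquad T_k=P_k-(s^2+\lambda_k)=\bg_k^2\big[z_+\kappa(z_-)+F(z_-)\kappa(z_+)\big].
\]
Let $K$ be the circulant matrix with eigenvalues $K_l=\sum_{0\le k\le n/2}v_k(l)T_k$. It is real, stable and strictly proper, and it has radius $w$.

\emph{Step 2: stability.}
By symmetry, take $\re s\ge0$, $\im s\ge0$ and $0\le l\le n/2$. We have
\begin{equation}\label{eq:P}
|P_l|\asymp(\bg_l+|s-i\omega_l|)(\bg_l+|s+i\omega_l|)\ge cn^{-4}.
\end{equation}
By \eqref{eq:gap}, there is $c_1>0$ with $|\omega_l-\omega_k|\ge3c_1d_k|l-k|$. Hence the discs $D_k=\{|s-i\omega_k|\le c_1d_k\}$ are disjoint. Outside $D_k$ we have $c/\delta\le|z_-|\le|z_+|\le Cn^3|z_-|$ and $1+|s|\le Cn|z_-|$. Therefore
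\begin{equation}\label{eq:tail}
|T_k|\le Cn^5\delta^{\nu-3}(1+|s|)^{-2}\le Cn^{-20}(1+|s|)^{-2}\qquad(s\notin D_k).
\end{equation}
Inside $D_k$ we have $|T_k|\le C\bg_k\omega_k$ for $k\ge1$, and $|T_0|\le C\delta^2$. With \eqref{eq:v} and \eqref{eq:P}, this gives
\begin{equation}\label{eq:cross}
|v_k(l)T_k|\le C\delta\,|P_l|/|k-l|\qquad(s\in D_k,\ l\ne k).
\end{equation}
It follows that $s^2+\lambda_l+K_l=(1+O(\delta))P_l$, uniformly in $s$ and $l$. For large $n$ this has no zero in the closed right half-plane, so $K$ is internally stabilizing.

\emph{Step 3: the cost.}
With $Q_l=a(1+\lambda_l)+b\omega^2$ and $s=i\omega$,
\[
nJ=\frac{1+O(\delta)}\pi\int_0^\infty\sum_{l=0}^{n-1}\frac{Q_l+|K_l|^2+M_l|K_l|^2\big(Q_l+(\lambda_l-\omega^2)^2\big)}{|P_l|^2}\,d\omega .
\]
For any $\eta>0$ we have $Q_l\le C_\eta(1+\lambda_l)+\eta(\lambda_l-\omega^2)^2$. Thus $nJ\le(1+o(1))(A_1+C_\eta A_2+(1+\eta)A_3)$, where $A_1,A_2,A_3$ are the expressions $\frac1\pi\int_0^\infty\sum_l(\cdot)/|P_l|^2$ with numerators $Q_l$, $|K_l|^2$ and $M_l|K_l|^2(\lambda_l-\omega^2)^2$.

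In $A_1$, mode $0$ contributes $O(\delta^{-3})$. For $1\le l\le n/2$, substitute $\omega=\omega_l+\bg_l\xi$. Since $\bg_l/\omega_l=O(\delta)$, we have $|P_l|=(1+o(1))\bg_l|F(i\xi)|(\omega+\omega_l)$. The ratio $Q_l/(\omega+\omega_l)^2$ is bounded, so dominated convergence gives the contribution $(1+o(1))(q+a/\lambda_l)\|1/F\|^2/(2\bg_l)$, uniformly in $l$. Each such $l$ occurs at most twice, and $\sum_{l\ne0}\lambda_l^{-1}\le C$. By \eqref{eq:width},
\[
A_1\le(1+o(1))\|1/F\|^2\,n\Gamma+C\delta^{-1}n\log n .
\]

By \eqref{eq:tail}, replacing each $T_k$ by zero outside $D_k$ changes $\sqrt{A_2}$ and $\sqrt{A_3}$ by $o(1)$. After this replacement, \eqref{eq:cross} gives $\sum_l|K_l/P_l|^2\le C$ on $D_k$. Hence $A_2=O(n)$.

On $D_k$, the ratio $|\lambda_l-\omega^2|/|P_l|$ is bounded for $l=\pm k$ and is $1+o(1)$ for all other $l$. The disc $D_0$ contributes $O(1)$ to $A_3$. For $k\ge1$ we have $|z_+|\ge c/\delta$, so $T_k=\bg_k(s+i\omega_k)\kappa(z_-)+O(n^{-20})$ on $D_k$. By \eqref{eq:v} and \eqref{eq:gamma}, this disc contributes at most
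\[
(1+o(1))(\mu_k+CM_k)\,8\lambda_k\bg_k^3\|\kappa\|^2\le(1+o(1))\,q\|\kappa\|^2/\gamma_k+C .
\]
Finally, \eqref{eq:mu}--\eqref{eq:gamma} give $\Gamma\ge cn^{\epsilon/4}$, so all error terms are $o(n\Gamma)$. Thus $\limsup J/\Gamma\le\|1/F\|^2+(1+\eta)\|\kappa\|^2$. Let $\eta\to0$ and apply Lemma~\ref{lem:scalar}(ii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:lower}}\label{app:lower}
\begin{proof}
Let $K$ be admissible. Then $G=(s^2I+\Lambda+K)^{-1}$ is stable and $O(|s|^{-2})$. At $s=i\omega$, away from the poles of $K$, put
\[
Q=a(I+\Lambda)+b\omega^2I,\quad H=Q+(\Lambda-\omega^2I)^2,\quad x_l=G\phi_l,\quad X=-GKM^{1/2}.
\]
The responses of $p$ and $u$ to the normalized sensor noise are $X$ and $(\Lambda-\omega^2I)X=-K(M^{1/2}+X)$. Hence
\[
nJ=\frac1{2\pi}\int_\R\Big(f+\sum_lf_l\Big)d\omega,\qquad f=\tr X^*HX,\quad f_l=x_l^*Qx_l+|Kx_l|^2,
\]
and the integrand is even in $\omega$.

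Fix $\delta\in(0,1/4)$, on which constants may depend. Call $k$ \emph{interior} if $\delta\le k/n\le\frac12-\delta$. For such $k$, write $\gamma=\gamma_k$. Then $\lambda_k\asymp n^2$, and $\gamma^4$ has order $n^{-2}$ if $w=0$ and order $w/n$ if $w\ge1$. In particular $\gamma\to0$. By \eqref{eq:gap}, the intervals $W_k=\{|\omega-\omega_k|\le\sqrt{\gamma_k}\}$ are disjoint for large $n$. On $W_k$ the eigenvalues of $H$ satisfy
\begin{equation}\label{eq:h}
h_l\ge q\omega^2-a^2/4=(1+o(1))q\lambda_k,\qquad h_l\ge cn^2\big(1+(|l|-k)^2\big)\qquad(|l|\le n/2).
\end{equation}
All estimates below are uniform in $K$, in interior $k$, and in $\omega\in W_k$.

\emph{Step 1: sensor noise reaches the actuators.}
Let $v$ be a row of $K$. If $w=0$, then $|v\phi_l|^2=vMv^*/\tr M$. If $w\ge1$, then $|v\phi_l|^2\le(2w+1)|v|^2/n$ and $|v|^2\le Cn^2vMv^*$. In both cases, using \eqref{eq:h},
\begin{equation}\label{eq:row}
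|v\phi_l|^2\le C\mu_k^{-1}vMv^*,\qquad vH^{-1}v^*\le C\gamma^4\,vMv^* .
\end{equation}
Therefore $|vX|^2\le C\gamma^4f\,vMv^*$. Also $f\ge\sum_v|v(M^{1/2}+X)|^2$, summed over the rows. With $\cN=\tr KMK^*$, we conclude that
\begin{equation}\label{eq:noise}
f\ge(1-o(1))\,\cN\qquad\text{wherever }f\le\gamma^{-3}.
\end{equation}

\emph{Step 2: the gain at resonance.}
We claim that
\begin{equation}\label{eq:B}
B:=q\lambda_k\sum_\pm\phi_{\pm k}^*KH^{-1}K^*\phi_{\pm k}\le(2A+o(1))\,\cN/\mu_k
\end{equation}
for a constant $A\ge1$, and that $A=1$ works if $w=0$ or $w\to\infty$. The first assertion follows from \eqref{eq:row} and \eqref{eq:gamma}. For $w=0$, use \eqref{eq:h} and $|K^*\phi_{\pm k}|^2=\cN/\tr M$.

For $w\to\infty$, write $B=q\lambda_k\sum_l\sum_\pm|\phi_{\pm k}^*K\phi_l|^2/h_l$ and fix $L$. By \eqref{eq:h} and \eqref{eq:row}, the terms with $\big||l|-k\big|>L$ total at most $C\cN/(L\mu_k)$. The remaining indices are $l=k'+r$ with $k'\in\{k,-k\}$ and $|r|\le L$. The factor $e^{i\theta_rj}$ varies by $O(Lw/n)=o(1)$ across a window, so
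\[
\phi_{\pm k}^*K\phi_{k'+r}=\phi_{\pm k-r}^*K\phi_{k'}+o\big(\sqrt{\cN/\mu_k}\big).
\]
The indices $\pm k-r$ are distinct. By Bessel's inequality and \eqref{eq:h}, these terms total at most $|K\phi_k|^2+|K\phi_{-k}|^2+o(\cN/\mu_k)$.

For each row $v$, we can write $|v\phi_k|^2+|v\phi_{-k}|^2=|v\chi|^2\le(vMv^*)(\chi^*M^{-1}\chi)$. Here $\chi$ is a unit vector in the span of $\phi_{\pm k}$ with its entries outside the window set to zero. In the sum of the squared differences of $\chi$, the cross terms form a bounded geometric sum, because $k$ is interior. Hence
\[
\chi^*M^{-1}\chi=\frac{(2w+O(1))\lambda_k}{\sigma^2n}=\frac{2+o(1)}{\mu_k}.
\]
Summing over the rows and letting $L\to\infty$ proves the claim.

\emph{Step 3: reduction to $\Phi$.}
With $s=i\omega_k+\gamma z$, define $g_\pm(z)=\gamma(s+i\omega_k)\phi_{\pm k}^*G(s)\phi_{\pm k}$. These functions lie in $\cH_2$, and $1-zg_\pm=\phi_{\pm k}^*KG\phi_{\pm k}$. Write $\omega=\omega_k+\gamma\xi$.

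By \eqref{eq:h}, there are $t_\pm=(1+o(1))\,4\gamma^2x_{\pm k}^*Hx_{\pm k}/q$ with $t_\pm\ge|g_\pm|^2$. Since $Kx_l=\phi_l-(\Lambda-\omega^2I)x_l$ and $(\lambda_k-\omega^2)^2=o(\lambda_k)$,
\[
f_{\pm k}\ge x_{\pm k}^*Hx_{\pm k}-(\lambda_k-\omega^2)^2|x_{\pm k}|^2\ge(1-o(1))\frac{q\,t_\pm}{4\gamma^2}.
\]
The Cauchy--Schwarz inequality gives $\sum_\pm|1-i\xi g_\pm|^2/t_\pm\le(1+o(1))B/(4\gamma^2\lambda_k)$. Combine this with \eqref{eq:noise}, \eqref{eq:B} and $8\mu_k\lambda_k\gamma^4=q$. Wherever $f\le\gamma^{-3}$, we obtain
\begin{equation}\label{eq:point}
f+f_k+f_{-k}\ge(1-o(1))\frac q{4A\gamma^2}\sum_\pm\Phi(\xi,g_\pm(i\xi)).
\end{equation}

\emph{Step 4: the limit.}
Fix $\eta>0$ and set
\[
E_k=\frac1\pi\int_{W_k}(f+f_k+f_{-k})\,d\omega+\frac\eta{2\pi}\int_\R(f_k+f_{-k})\,d\omega .
\]
The sum of $E_k$ over interior $k$ is at most $(1+\eta)nJ$. We show that $\liminf\gamma E_k\ge qC_0/A$ along any sequence of triples $(n,k,K)$ with $n\to\infty$. Passing to a subsequence, we may assume that $\gamma E_k$ has a finite limit.

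On the whole axis, $|g_\pm|^2\le C\gamma^2f_{\pm k}$. Thus $g_\pm$ is bounded in $\cH_2$, and it converges weakly along a further subsequence. By Markov's inequality, the part of $W_k$ where $f>\gamma^{-3}$ has $\xi$-measure $O(\gamma)$. Setting $g_\pm$ to zero on this part does not change the weak limit in $L_2$, and $\Phi(\xi,0)=2$.

For each $L$, the functional $g\mapsto\int_{-L}^L\Phi(\xi,g)\,d\xi$ is convex, and it is lower semicontinuous on $L_2$ by Fatou's lemma. It is therefore weakly lower semicontinuous. Integrate \eqref{eq:point} over $|\xi|\le L$, let $n\to\infty$ and then $L\to\infty$, and apply Lemma~\ref{lem:scalar}(i) to the two weak limits. This gives $\liminf\gamma E_k\ge qC_0/A$.

Hence $(1+\eta)J\ge(C_0/A-o(1))\frac qn\sum_{k\text{ interior}}\gamma_k^{-1}$. By \eqref{eq:mu} and \eqref{eq:S}, the other $k$ account for a fraction $O(\sqrt\delta)+o(1)$ of $\Gamma$, with a constant independent of $\delta$. A fixed small $\delta$ gives the first assertion. When $A=1$, letting $\delta,\eta\to0$ gives the second.
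\end{proof}

\subsection{Proof of Lemma \ref{lem:all}}\label{app:all}
\begin{proof}
We will choose a small $\eta\in(0,1)$ and then a small $\eta'$. Constants $C$ depend on neither, and $C_\eta$ may depend on $\eta$. Set
\[
T=\Big(\frac{\eta'n}{w+\log n}\Big)^{1/4},\quad \tau=\frac{\eta n}{T\log n},\quad N=\frac{T^2}{\eta\tau^2},\quad D=\lceil4T^2(w+\log n)\rceil .
\]
If $T<2$, the lemma follows from \eqref{eq:lqg}. So assume $T\ge2$. For small $\eta'$ this forces $n$ to be large, $\tau\ge1$ and $4w\le D\le n/2$.

It suffices to show that on every time interval of length $T$, the integrand of \eqref{eq:cost} has expected integral at least $cnT^2$. Relabel the interval as $[0,T]$. We may assume that this integral is at most $nT^2$. Then
\begin{equation}\label{eq:budget}
\E\int_0^T\big(p^\top\Lambda p+|u|^2\big)dt\le CnT^2 .
\end{equation}

\emph{Step 1: a public observation.}
Let $\Theta=p+\sqrt N\zeta$ on $[0,T]$, where $\zeta$ is an independent standard white noise. We construct an estimate $\tilde p$ from $\Theta$ and the state at time $0$. In this step, the subscript $l$ denotes a Fourier component. If $\omega_l>\tau$, set $\tilde p_l=0$. Otherwise define $\beta_l>0$ by $\beta_l\sqrt{\beta_l^2+\lambda_l}=\tau$, and run
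\[
\dot{\tilde p}_l=\tilde v_l+2\beta_l(\Theta_l-\tilde p_l),\qquad \dot{\tilde v}_l=-\lambda_l\tilde p_l+\beta_l^2(\Theta_l-\tilde p_l)
\]
from the true initial state. The error $e=p-\tilde p$ satisfies
\[
\big((s+\beta_l)^2+\lambda_l\big)e_l=u_l+d_l-\sqrt N(2\beta_ls+\beta_l^2)\zeta_l .
\]
The $L_2$ gain from $u_l$ is at most $1/\tau$. The squared $\cH_2$ norms from $d_l$ and $\zeta_l$ are at most $\beta_l/\tau^2$ and $2N\beta_l$. Since $\beta_l\le\min(\sqrt\tau,\tau/\omega_l)$, we have $\sum_l\beta_l\le C\tau\log n$. For $\omega_l>\tau$ we use $|e_l|^2\le\lambda_l|p_l|^2/\tau^2$. Together with \eqref{eq:budget} and $e^\top\Lambda e\le\tau^2|e|^2+p^\top\Lambda p$, these bounds give
\begin{equation}\label{eq:err}
\E\int_0^T|e|^2dt\le CnT^2/\tau^2,\qquad \E\int_0^Te^\top\Lambda e\,dt\le CnT^2 .
\end{equation}

\emph{Step 2: splitting the sensor noise.}
Let $m^1_j=(c_2/n)\sum_{h=j}^{j+D-1}\varepsilon_h$, where the $\varepsilon_h$ are independent standard white noises and $c_2^2(1+4/\ell^2)=\sigma^2$. The intensity of $m^1$ has eigenvalues
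\[
\frac{c_2^2\sin^2(D\theta_l/2)}{n^2\sin^2(\theta_l/2)}\le c_2^2\min\Big(1,\frac4{\ell^2\lambda_l}\Big)\le\frac{\sigma^2}{1+\lambda_l}.
\]
We may therefore realize $m$ as $m^0+m^1$, with $m^0$ an independent white noise.

Let the subscript $[j]$ denote restriction to the window of $j$, and let $\Sigma$ be the intensity of $m^1_{[j]}$. Consider the sequence equal to $e_h-e_{h+1}$ for $j-w\le h<j+w$, to $e_{j+w}/(D-2w)$ for $j+w\le h<j-w+D$, and to zero elsewhere. Its moving sums of length $D$ reproduce $e_{[j]}$. This construction works for any vector $e$, so $\Sigma\succ0$ and
\[
e_{[j]}^\top\Sigma^{-1}e_{[j]}\le Cn^2\Big(\sum_{h=j-w}^{j+w-1}(e_{h+1}-e_h)^2+\frac{e_{j+w}^2}D\Big).
\]
By \eqref{eq:err}, the quantities $R_j=\frac12\E\int_0^Te_{[j]}^\top\Sigma^{-1}e_{[j]}\,dt$ satisfy
\begin{equation}\label{eq:R}
\frac1n\sum_jR_j\le C\Big(wT^2+\frac{n^2T^2}{D\tau^2}\Big)\le C_\eta D .
\end{equation}

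\emph{Step 3: public and private information.}
Let $\cF$ be generated by the seed, all noises before time $0$, and the whole path of $m^0$. Let $Y_j$ be the path of $y_{[j]}$ on $[0,T]$, and let $d$ and $\Theta$ also denote paths on $[0,T]$. Take a set $\cS$ of $\lfloor n/(2D)\rfloor$ sites at mutual distances at least $2D$. The noises $\zeta$ and $m^1_{[j]}$, $j\in\cS$, are independent. Consider
\[
\Theta-\tilde p=e+\sqrt N\zeta,\qquad (y-\tilde p-m^0)_{[j]}=e_{[j]}+m^1_{[j]}\quad(j\in\cS).
\]
Given $\cF$, the first process and $\Theta$ determine each other. Given $\cF$ and $\Theta$, the $j$th process and $Y_j$ determine each other.

Apply (F1) conditionally on $(\cF,d)$. By \eqref{eq:err}, the joint law of these processes has expected relative entropy at most $C\eta n+\sum_{j\in\cS}R_j$ with respect to the product of the noise laws. Now use the chain rule and the superadditivity of relative entropy with respect to a product measure. Since mutual information is at most the expected relative entropy to any fixed reference law,
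\[
\cI(d;\Theta\mid\cF)+\sum_{j\in\cS}\cI(d;Y_j\mid\cF,\Theta)\le C\eta n+\sum_{j\in\cS}R_j .
\]
The same holds with $\cS$ empty. Averaging over the rotations of $\cS$ and using \eqref{eq:R}, we obtain
\begin{equation}\label{eq:info}
\cI(d;\Theta\mid\cF)\le C\eta n,\qquad \frac1n\sum_j\cI(d;Y_j\mid\cF,\Theta)\le C_\eta D .
\end{equation}

\emph{Step 4: conditional means.}
The state $x=(\Lambda^{1/2}p,\dot p)$ obeys $\dot x=Ax+B(u+d)$, where $A$ is skew-symmetric and $B=[0\ \ I]^\top$. Let $\Pi$ project onto the spatial modes $|l|\le n/4$. Fix $t\in[T/2,T]$ and put
\[
Z=\Pi\int_0^te^{-As}B\,d(s)\,ds .
\]
This vector is centered Gaussian and independent of $\cF$. Its covariance is at most $tI$, and $nt/3\le\E|Z|^2\le nt$.

To turn \eqref{eq:info} into a bound on conditional means, we reveal a weak Gaussian observation of $Z$, a device familiar from stochastic localization \cite{EM}. With $Z_\varsigma$ as in (F2), let $\cG$ be generated by $\cF$, $\Theta$ and $Z_\varsigma$. Put $\Delta_j=\E[Z\mid\cG,Y_j]-\E[Z\mid\cG]$. Apply (F2) conditionally on $(\cF,\Theta)$ and on $(\cF,\Theta,Y_j)$, and subtract:
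\[
\frac12\int_0^{\eta/t}\E|\Delta_j|^2d\varsigma=\cI(Z_{\eta/t};Y_j\mid\cF,\Theta)\le\cI(d;Y_j\mid\cF,\Theta).
\]
We can therefore fix $\varsigma\le\eta/t$ such that
\begin{equation}\label{eq:Delta}
\frac1n\sum_j\E|\Delta_j|^2\le C_\eta tD .
\end{equation}
Moreover, $\cI(Z;\cG)\le C\eta n+\frac\varsigma2\E|Z|^2\le C\eta n$. Any law with mean $\bar z$ has relative entropy at least $|\bar z|^2/(2t)$ with respect to the law of $Z$. Hence $\E\big|\E[Z\mid\cG]\big|^2\le C\eta nt$. We now fix $\eta$ so small that $\tilde Z=Z-\E[Z\mid\cG]$ satisfies
\[
nt/4\le\E|\tilde Z|^2\le nt .
\]

\emph{Step 5: the remaining energy.}
The state $x(0)$ is $\cG$-measurable, and $u_j(s)$ is determined by $\cG$ and $Y_j$. Variation of constants thus gives
\[
\E\big[\tilde Z^\top e^{-At}x(t)\big]=\E|\tilde Z|^2+\sum_j\E\int_0^tu_j(s)\,\big(B^\top e^{As}\Delta_j\big)_j\,ds .
\]
Since $\Delta_j$ lies in the range of $\Pi$, the function $(B^\top e^{As}\Delta_j)_j$ is an exponential sum with frequencies $\pm\omega_l$, $0\le l\le n/4$. These are uniformly separated by \eqref{eq:gap}, and the squared coefficients sum to at most $C|\Delta_j|^2/n$. By (F3), the squared $L_2(0,t)$ norm of this function is at most $Ct|\Delta_j|^2/n$.

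By the Cauchy--Schwarz inequality, \eqref{eq:budget} and \eqref{eq:Delta}, the sum over $j$ has modulus at most
\[
C_\eta\,tT\sqrt{nD}\le C_\eta\sqrt{\eta'}\,nt .
\]
Choose $\eta'$ so that this is at most $nt/8$. Then $\E[\tilde Z^\top e^{-At}x(t)]\ge nt/8$, and so $\E|x(t)|^2\ge nt/64$. The integrand of \eqref{eq:cost} is at least $\min(a,b)|x|^2$. Integrating over $t\in[T/2,T]$ gives the required bound $cnT^2$.
\end{proof}

\end{document}
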